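# Multiscale B-spline Grids: Two-Sided Stability of Persistence Vectors in All Wasserstein Distances at Finite Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability theorem for persistence B-spline grids asserts that a single vector is Lipschitz from the $p$-Wasserstein distance $W_p$ to the $p$-norm for every $1\le p\le\infty$. We ask how much of a diagram such a vector can retain. Given $n$ and a resolution $\delta$, we use cubic B-spline grids to construct a new, explicit vector $V$ of length $(n/\delta)^{O(1)}$. It satisfies $\|V(X)-V(Y)\|_p\le W_p(X,Y)$ for all $p$ and all finite diagrams in the unit square. For diagrams with at most $n$ points, it also satisfies

$$W_p(X,Y)\le n^{\min\{2/3,\,1-1/p\}}\,\mathrm{polylog}(n/\delta)\,\|V(X)-V(Y)\|_p+\delta .$$

For a bound that is uniform in $p$, the exponent $2/3$ is optimal. At resolution $\delta=1/n$, every vector that is 1-Lipschitz for both $p=1$ and $p=\infty$ loses a factor $\Omega(n^{2/3}/\log n)$ in the bottleneck distance, whatever its length.

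## 1. Introduction

Persistent homology describes the shape of data by a *persistence diagram* (PD). PDs are compared by the $p$-Wasserstein distances $W_p$, including the bottleneck distance $W_\infty$, while most learning algorithms take vectors as input. A vector representation should therefore keep close PDs close and distant PDs apart. The first requirement is *stability*, and we call the second *inverse stability*. Since the appropriate $p$ depends on the task, it is desirable that one vector meet both requirements for all $p$.

**Related Work.** Scale-space kernels (Reininghaus et al., 2015) and persistence images (Adams et al., 2017) are additive over the points of a PD and are stable for $p=1$. Persistence B-spline grids (Anonymous; Dong et al., 2019) were designed to escape additivity. A spline surface is fitted to the PD by the iteration LSPIA, and its control grid $\widetilde Z$ is the vector. Theorem 4.1 of that paper asserts

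$$\|\widetilde Z(X)-\widetilde Z(Y)\|_p\le C\,W_p(X,Y),\qquad 1\le p\le\infty, \tag{1}$$

where $C$ depends on the normalization, the number of iterations and the eminence function. The journal version (Dong et al., 2024) retains only $p=1$. This vector has no inverse stability. If $M$ is the cap in the eminence function, then $M$ copies and $2M$ copies of one point give the same iterates, because the sum in the update and its normalizing constant both double.

Bubenik (2026) showed that persistence landscapes are injective and 1-Lipschitz for every $p$, with a ground metric that depends on $p$. That theorem gives no quantitative inverse bound.

Two-sided bounds are known for a fixed target norm. The sliced Wasserstein distance approximates $W_1$ on $n$-point PDs within $O(n^2)$ (Carrière et al., 2017). Bate & García Pulido (2024) embed $W_2$ into Hilbert space with distortion $O(n^{9/2})$, and Dym et al. (2025) obtain $O(n^2)$ for multisets. Mitra & Virk (2024) give explicit distortion functions for $W_\infty$.

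The closest inverse bound is that of Bagchi et al. (2026). Their additive multiscale map into $\ell_1$ serves every $W_p$ with a loss of $n^{1-1/p}$ up to logarithms, and this order is forced for additive maps. For the bottleneck distance their loss is linear in $n$.

**Our Contribution.** We strengthen (1) to a two-sided estimate. By the example above, the vector has to change, so we keep the cubic B-spline basis and replace the fitting step. For PDs in the unit square and a prescribed resolution $\delta$, the new vector is

- stable with constant 1 for every $p$ and any finite number of points (Theorem 4.1);
- inversely stable on PDs with at most $n$ points, with additive error $\delta$ and loss $n^{\min\{2/3,1-1/p\}}$ up to powers of $\log(n/\delta)$ (Theorem 4.1);
- optimal up to logarithms in its worst loss over $p$, at $\delta=1/n$, among all vectors satisfying (1) (Corollary 5.1).

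Some additive error is unavoidable, because these PDs have no bi-Lipschitz embedding in finite dimension (Carrière & Bauer, 2019; Bate & García Pulido, 2024). For a single fixed $p\in(1,\infty)$, we prove that a power of $n$ must be lost, but we do not determine the exact power.

Several ingredients have precedents. Sorting function values is the mechanism of landscapes (Bubenik, 2015). Lemma 4.2 is a spline form of the multiscale estimates of Indyk & Thaper (2003), Shirdhonkar & Jacobs (2008) and Bagchi et al. (2026). Testing transport on components of superlevel sets is akin to using a maximum spanning tree as a congestion approximator (Sherman, 2013). Our lower bound moves mass along discretized curves, as in Andoni et al. (2018), and its counting step parallels the torus bound of Bollobás et al. (2008).

## 2. Background

We use normalized birth-persistence coordinates $x=(s,t)$ and the maximum norm $|x|$. A PD is a finite multiset in $[0,1]\times(0,1]$, and the diagonal is $\Delta=\{t=0\}$.

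**Definition 2.1** *A matching of $X$ and $Y$ is a finite list of pairs $(x_l,y_l)$ of points of $[0,1]^2$ such that the $x_l\notin\Delta$ enumerate $X$ and the $y_l\notin\Delta$ enumerate $Y$. The distance $W_p(X,Y)$ is the minimum of $\|(|x_l-y_l|)_l\|_p$ over all matchings. A map $F$ is $A$-stable if $\|F(X)-F(Y)\|_p\le A\,W_p(X,Y)$ for all $1\le p\le\infty$.*

Passing to birth-death coordinates changes $W_p$ by a factor of at most 2. Pairs with both points on $\Delta$ can always be dropped.

Let $B$ be the centered uniform cubic B-spline. It is positive exactly on $(-2,2)$, its integer translates sum to 1, and

$$B(y/2)=\tfrac18\sum_{k=-2}^{2}\tbinom{4}{k+2}B(y-k). \tag{2}$$

For $v\in\mathbb Z^2$, the function $B_v(s,t)=B(s-v_1)B(t-v_2)$ is 2-Lipschitz. The linear B-spline is $\Lambda(y)=(1-|y|)_+$. Elements of $\mathbb Z^2$ are called *cells*, and each cell is adjacent to its four nearest neighbors.

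We write $\|z\|_{(K)}$ for the sum of the $K$ largest values $|z_j|$. Then $\|z\|_{(K)}\le K^{1-1/p}\|z\|_p$, and

$$\sum_j\alpha_j|z_j|\le b\,\|z\|_{(K)}\quad\text{whenever } 0\le\alpha_j\le b\text{ and }\sum_j\alpha_j\le bK. \tag{3}$$

## 3. Method and Algorithm

Fix $n\ge2$ and $0<\delta\le1/2$. Let $R$ be the least power of 2 with $R^3\ge4n$, and put

$$K=R^2,\qquad N=R^3,\qquad H=2\log_2N,\qquad L=C_0\lceil\log_2(n/\delta)\rceil .$$

The absolute integer $C_0$ is fixed at the end of the proof of Theorem 4.1. The letter $C$ denotes absolute constants independent of $C_0$, and $a\lesssim b$ means $a\le CL^Cb$. The *scales* are $r=1,\frac12,\dots,2^{-L}$.

### 3.1. Construction of Multiscale B-spline Grids

First let $X$ have at most $2n$ points. We define three families of coordinates at each scale $r$.

**Definition 3.1 (Sorted Grids)** *For $v\in\mathbb Z^2$ with $v_2\ge2$ and for $k\ge1$, let $U_{r,v,k}(X)$ be the $k$th largest of the numbers $rB_v(x/r)$, $x\in X$, or $0$ if $k>|X|$. These coordinates, over all scales, form the vector $U(X)$.*

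Next we smooth the basis. Let $g(i)$ be proportional to $(2^{-|i|}-2^{-H})_+$ with $\sum_{i\in\mathbb Z}g(i)=1$, and set

$$G(u)=g(u_1)g(u_2),\qquad P_u(x)=\sum_{v\in\mathbb Z^2}G(u-v)B_v(x/r).$$

The splines $P_u$ form a partition of unity, and $P_u(x)=0$ unless $|x/r-u|<H+1$. In particular, $P_u$ vanishes on $\Delta$ for $u\in\Omega:=\{u\in\mathbb Z^2:u_2\ge H+1\}$.

**Definition 3.2 (Density Grid)** *For $u\in\Omega$, let*

$$c_u(X)=\frac1N+\sum_{x\in X}P_u(x),\qquad \ell_u(X)=\log_2c_u(X).$$

*The density coordinates are $r\log_2(Nc_u)$. For $u\notin\Omega$ we set $\ell_u=+\infty$.*

The third family records the mass of connected dense regions. For $\rho\in\{1,2,4,\dots,R\}$ and $w\in\mathbb Z^2$, the *window* of size $\rho$ with center $\rho w$, and its cutoff, are

$$Q=\{u\in\mathbb Z^2:|u-\rho w|<\rho\},\qquad \chi_Q(u)=\Lambda(u_1/\rho-w_1)\Lambda(u_2/\rho-w_2).$$

A window has fewer than $4\rho^2$ cells, and a cell lies in at most four windows of each size. The cutoffs of one size sum to 1.

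For $S\subset Q$, let $\partial S$ be the set of cells of $Q\setminus S$ adjacent to $S$. Call $S$ *admissible* if it is nonempty and connected and $S\cup\partial S\subset\Omega$. An admissible set is always considered together with its window. Put

$$c(S)=\sum_{u\in S}c_u,\qquad m_S=\sum_{u\in S}\chi_Q(u)c_u,\qquad \psi_{S,\tau}=\min\Big\{\min_{u\in S}(\ell_u-\tau),\ \min_{v\in\partial S}(\tau-\ell_v)\Big\}.$$

If $\psi_{S,\tau}>0$, then $S$ is a connected component of $\{u\in Q:\ell_u>\tau\}$.

**Definition 3.3 (Component Coordinates)** *Let $Q$ have size $\rho$, let $u\in Q$ and let $k\in\mathbb Z$. Let $\mu,\lambda\le2^{15}N$ be integer powers of 2 and let $\tau\in\mu^{-1}\mathbb Z$, subject to*

$$\mu\ge1,\qquad 1/N\le2^\tau\le4R,\qquad \lambda\ge\mu(2^\tau+1/\rho). \tag{4}$$

*The corresponding coordinate is*

$$\frac r\mu\sum_S\Big(\min\Big\{\mu\psi_{S,\tau},\ 2-\frac{c(S)}{\lambda\rho},\ \Lambda\Big(\frac{\mu m_S}{\lambda}-k\Big)\Big\}\Big)_+, \tag{5}$$

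*where $S$ runs over the admissible subsets of $Q$ with $|S|\le\mu$ whose lexicographically first cell is $u$.*

Components are disjoint, so at most one term of (5) is positive. The third entry of the minimum encodes $m_S$. The first two switch the term off continuously when $S$ ceases to be a component or becomes too heavy.

The choice of $R$ balances two costs. In a window of size $R$, a component may survive only for a range of about $R^{-2}$ of thresholds. Meanwhile the cutoff lets $m_S$ change at a rate of about $n/R$ when all points move. The quantities $R^2$ and $n/R$ agree at $n^{2/3}$.

### 3.2. Algorithm

Let $\widetilde V(X)$ concatenate the three families over all scales, omitting coordinates that vanish identically. For an arbitrary finite PD, list its persistences as $t_1\ge t_2\ge\cdots$, padded with zeros. Let $\bar t=\frac1n\sum_{i=n+1}^{2n}t_i$, and obtain $\Pi X$ by replacing each point $(s,t)$ with $(s,(t-\bar t)_+)$. Then $\Pi X$ has at most $2n$ points off $\Delta$, and $\Pi X=X$ if $|X|\le n$.

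**Algorithm 1** Multiscale B-spline vector

1. Replace $X$ by $\Pi X$.
2. At each scale, compute the sorted grids and the density grid.
3. For each window containing a cell with $c_u>1/N$, and each choice in (4), find the components of $\{\ell>\tau\}$ and evaluate (5).
4. Output $V(X)=\widetilde V(\Pi X)/(5A_0)$, with $A_0$ from Lemma 4.1.

Nonzero coordinates involve only cells within distance $H+1$ of $[0,1/r]^2$, and all their other indices take $n^{O(1)}$ values. Hence $V$ has length $(n/\delta)^{O(1)}$. Only $O(nH^2)$ cells per scale have $c_u>1/N$, so the nonzero coordinates are computed in $L\,n^{O(1)}$ real operations.

## 4. Stability

We first show that the coordinates vary slowly.

**Lemma 4.1** *On PDs with at most $2n$ points, $\widetilde V$ is $A_0$-stable with $A_0=CL^C$. Moreover, $W_p(\Pi X,\Pi Y)\le5W_p(X,Y)$ for all finite PDs and all $p$.*

In the next three lemmas, $X$ and $Y$ have at most $n$ points, and

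$$E=\|\widetilde V(X)-\widetilde V(Y)\|_{(K)}.$$

The sorted grids control $W_1$.

**Lemma 4.2** $W_1(X,Y)\le5\|U(X)-U(Y)\|_1+6n2^{-L}$.

The other coordinates control test functions that may jump where $Y$ has little mass. At scale $r$, write $\sigma_u=c_u(X)-c_u(Y)$ and $\sigma(f)=\sum_{u\in\Omega}\sigma_uf(u)$.

**Lemma 4.3** *There is an absolute $\varepsilon_0>0$ with the following property. Suppose that $\varepsilon:=E/r\le\varepsilon_0$ at a scale $r$. Let $f:\mathbb Z^2\to[-1,1]$ and $a:\mathbb Z^2\to[0,\infty)$ vanish outside $\Omega$ and satisfy*

$$|f(u)-f(v)|\le1/K+a_u+a_v\quad\text{for adjacent }u,v. \tag{6}$$

*Then $|\sigma(f)|\lesssim\varepsilon(1+A)$, where $A=\sum_{u\in\Omega}a_u\,(c_u(Y)-1/N)$.*

By duality, this estimate produces a matching with no long pair and small total length.

**Lemma 4.4** *There is $\Gamma=CL^C\ge1$ with the following property. If a scale $r$ satisfies $r\ge\Gamma(E+W_1(X,Y)/K)$, then some matching of $X$ and $Y$ has all lengths at most $\hat r=(2H+3)r$ and total length at most $W_1(X,Y)+K\hat r$.*

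Together these lemmas give the main theorem.

**Theorem 4.1 (Two-Sided Stability)** *Let $n\ge2$ and $0<\delta\le1/2$. The vector $V$ has length $(n/\delta)^{O(1)}$. For all finite PDs $X,Y$ in the unit square and all $1\le p\le\infty$,*

$$\|V(X)-V(Y)\|_p\le W_p(X,Y).$$

*If $X$ and $Y$ have at most $n$ points, then for all $1\le p\le\infty$,*

$$W_p(X,Y)\le C_1\,n^{\min\{2/3,\,1-1/p\}}\log^{C_1}(n/\delta)\,\|V(X)-V(Y)\|_p+\delta,$$

*where $C_1$ is an absolute constant.*

If all coordinates are multiples of $2\delta$, then distinct PDs are at distance at least $2\delta$. On such PDs with at most $n$ points, the additive term can be absorbed, and $V$ is bi-Lipschitz for every $p$.

## 5. Optimality

We now consider an arbitrary map $F$ from PDs with at most $n$ points to vectors of any fixed length. We assume only the two extreme cases of (1), normalized as

$$\|F(X)-F(Y)\|_1\le W_1(X,Y),\qquad \|F(X)-F(Y)\|_\infty\le W_\infty(X,Y). \tag{7}$$

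Suppose that $m$ chains of points run from $\mathsf a$ to $\mathsf b$. Advancing any one chain by a step transfers a single point from $\mathsf a$ to $\mathsf b$. Advancing all chains together costs no more in the bottleneck distance. This forces $F$ to react weakly to some single transfer.

**Lemma 5.1** *Let $m$ be sufficiently large, and let $h\ge1$ be an integer with $m(h+4)\le n$. Let $\gamma_1,\dots,\gamma_m:[0,h]\to[0,1]\times(0,1]$ be $\eta$-Lipschitz paths from $\mathsf a$ to $\mathsf b$, where $|\mathsf a-\mathsf b|\le\eta m$. If $F$ satisfies (7), there are PDs $X,Y$ with*

$$\|F(X)-F(Y)\|_\infty\le C\eta\,\frac{\ln m}{m}.$$

*Here $X$ consists of the points $\gamma_i(\varphi_i+k)$, for $1\le i\le m$, integers $0\le k<h$ and some $\varphi_i\in[0,1)$, together with $4m$ points located at $\mathsf a$ or $\mathsf b$. The PD $Y$ is obtained from $X$ by moving one point from $\mathsf a$ to $\mathsf b$.*

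Two arrangements of paths then give the lower bound.

**Theorem 5.1 (Limit of Inverse Stability)** *There is an absolute $c_0>0$ such that the following holds for all sufficiently large $n$. For every $F$ satisfying (7) and every $1\le p\le\infty$, there are PDs $X,Y$ with at most $n$ points such that $W_p(X,Y)\ge c_0/\sqrt n$ and*

$$W_p(X,Y)\ge c_0\Big(\frac{n^{\beta}}{\ln n}\Big)^{1-1/p}\|F(X)-F(Y)\|_p,\qquad \beta=\max\Big\{\frac23,\ \frac12+\frac1{2p}\Big\}.$$

Theorem 4.1 with $\delta=1/n$ and Theorem 5.1 with $p=\infty$ match up to logarithms.

**Corollary 5.1** *Let $D(n)$ be the infimum of the numbers $D$ for which some vector representation $F$ satisfies*

$$\|F(X)-F(Y)\|_p\le W_p(X,Y)\le D\,\|F(X)-F(Y)\|_p+1/n$$

*for all $1\le p\le\infty$ and all PDs in the unit square with at most $n$ points. Then $D(n)=\Omega(n^{2/3}/\log n)$ and $D(n)\le n^{2/3}\log^{O(1)}n$ as $n\to\infty$.*

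All proofs are given in the Supplementary Material.

## 6. Conclusion

A single vector built from B-spline grids can be stable in every Wasserstein distance and still determine all these distances on $n$-point PDs, up to a prescribed resolution. At resolution $1/n$, the best loss that is uniform in $p$ is $n^{2/3}$ up to logarithms.

For fixed $1<p<\infty$, the best exponent lies between $\beta(1-1/p)$ and $\min\{2/3,1-1/p\}$, and its value remains open. Our vector is much longer than a single control grid. We have not optimized its length or the logarithmic factors, and we have not tested it on data.

## References

Adams, H., et al. Persistence images: A stable vector representation of persistent homology. *JMLR*, 18, 2017.

Andoni, A., Naor, A., and Neiman, O. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 51, 2018.

Anonymous. Persistence B-spline grids: A stable vector representation of persistence diagrams based on LSPIA. Manuscript submitted to ICML.

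Bagchi, P., Majhi, S., Mitra, A., Shiu, G., and Virk, Ž. TEMPLE: Coarse and uniform local linear embeddings of persistence measures, and which windows detect a difference. arXiv:2612.06154, 2026.

Bate, D. and García Pulido, A. L. Bi-Lipschitz embeddings of the space of unordered $m$-tuples with a partial transportation metric. *Math. Ann.*, 390:3109–3131, 2024.

Bollobás, B., Kindler, G., Leader, I., and O'Donnell, R. Eliminating cycles in the discrete torus. *Algorithmica*, 50, 2008.

Bubenik, P. Statistical topological data analysis using persistence landscapes. *JMLR*, 16:77–102, 2015.

Bubenik, P. A Hilbert space embedding of persistence diagrams and barcodes. arXiv:2608.08858, 2026.

Carrière, M. and Bauer, U. On the metric distortion of embedding persistence diagrams into separable Hilbert spaces. In *SoCG*, 2019.

Carrière, M., Cuturi, M., and Oudot, S. Sliced Wasserstein kernel for persistence diagrams. In *ICML*, 2017.

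Divol, V. and Lacombe, T. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. *J. Appl. Comput. Topol.*, 5:1–53, 2021.

Dong, Z., Lin, H., and Zhou, C. Persistence B-spline grids: Stable vector representation of persistence diagrams based on data fitting. arXiv:1909.08417v1, 2019.

Dong, Z., et al. Persistence B-spline grids: Stable vector representation of persistence diagrams based on data fitting. *Machine Learning*, 2024.

Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D., and Balan, R. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

Indyk, P. and Thaper, N. Fast image retrieval via embeddings. In *Workshop on Statistical and Computational Theories of Vision*, 2003.

Mitra, A. and Virk, Ž. Geometric embeddings of spaces of persistence diagrams with explicit distortions. arXiv:2401.05298, 2024.

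Reininghaus, J., Huber, S., Bauer, U., and Kwitt, R. A stable multi-scale kernel for topological machine learning. In *CVPR*, 2015.

Sherman, J. Nearly maximum flows in nearly linear time. In *FOCS*, 2013.

Shirdhonkar, S. and Jacobs, D. W. Approximate earth mover's distance in linear time. In *CVPR*, 2008.

## Supplementary Material

### A. Proof of Lemma 4.1

**The map $\Pi$.** Take an optimal matching. Sorting is 1-Lipschitz in every $p$-norm, so $|\bar t(X)-\bar t(Y)|\le n^{-1/p}W_p$. After lowering, at most $4n$ pairs have a point off $\Delta$, and each length has grown by at most $|\bar t(X)-\bar t(Y)|$. Hence $W_p(\Pi X,\Pi Y)\le(1+4^{1/p})W_p\le 5W_p$.

**Sorted grids.** The splines in Definition 3.1 vanish on $\Delta$. Before sorting, a pair $(x_l,y_l)$ changes at most $32(L+1)$ of the values $rB_v(\cdot/r)$, each by at most $2|x_l-y_l|$. Thus $U$ is $64(L+1)$-stable. The same count gives

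$$\sum_u|P_u(x)-P_u(y)|\le64|x-y|/r. \tag{8}$$

**A gradient bound.** Fix $r$. Put $q_u(x)=P_u(x)+N^{-2}$ if $|x/r-u|<H+2$, and $q_u(x)=0$ otherwise. We claim that for every $\theta:\mathbb Z^2\to\mathbb R$,

$$r\Big|\nabla\sum_u\theta(u)P_u(x)\Big|\le C\sum_{u,u'\text{ adjacent}}|\theta(u)-\theta(u')|\min\{q_u(x),q_{u'}(x)\}. \tag{9}$$

The function being differentiated is $\sum_v\tilde\theta(v)B_v(x/r)$, where $\tilde\theta(v)=\sum_uG(u-v)\theta(u)$. Since $\sum_v\nabla B_v=0$, the left side of (9) is at most $C$ times the largest difference

$$|\tilde\theta(v+e)-\tilde\theta(v)|\le\sum_uG(u-v)\,|\theta(u+e)-\theta(u)|$$

over adjacent cells $v,v+e$ in the block $\{v:|v-x/r|<2\}$.

The normalizing factor of $g$ is at most 1, so $g(i\pm1)\le2g(i)+N^{-2}$. Therefore $G+N^{-2}$ changes by a factor of at most 2 between adjacent cells. Both $P_u(x)$ and $P_{u+e}(x)$ are averages of values of $G$ within seven steps of $u-v$. Hence $G(u-v)\le2^7\min\{q_u(x),q_{u+e}(x)\}$, which proves (9).

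**Density and component coordinates.** Move the at most $4n\le N$ pairs of an optimal matching linearly, over unit time. Write $q_{ul}$ for the value of $q_u$ at the $l$th moving point. For $u\in\Omega$ we have

$$\sum_lq_{ul}\le c_u,\qquad q_{ul}\le2.$$

For each $l$, only $O(H^2)$ of the $q_{ul}$ are nonzero.

Each term of (5) is the positive part of a minimum of finitely many $C^1$ functions. At almost every time, its derivative is zero if the term is zero, and otherwise equals the derivative of a function attaining the minimum. Thus the vector of absolute derivatives of the coordinates is bounded entrywise by $\mathbf M\,(|x_l-y_l|)_l$, for a nonnegative matrix $\mathbf M$ with two kinds of nonzero rows.

*First kind.* The derivative is that of $\pm r\ell_v$. This includes the density coordinates. By (9) with $\theta=1_{\{v\}}$, the entries are at most $Cq_{vl}/c_v$. The row sum is therefore at most $C$.

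Since $\Lambda\le1$, a positive term of (5) can be of this kind only if $|\ell_v-\tau|\le1/\mu$. For fixed $v,\rho,\mu,\lambda$, this leaves at most four windows, three thresholds, four sets $S$ and two values of $k$. There are $O(H^3)$ triples $(\rho,\mu,\lambda)$. So these rows contribute $O(H^5)$ to each column sum.

*Second kind.* The derivative is that of $-rc(S)/(\mu\lambda\rho)$ or of $\pm rm_S/\lambda$. The function $\chi_Q1_S$ changes by at most 1 across edges from $S$ to $\partial S$, and by at most $1/\rho$ across the other edges meeting $S$. Apply (9) to each $1_{\{u\}}$, $u\in S$, in the first case, and to $\chi_Q1_S$ in the second. In both cases the entries are at most

$$\frac C\lambda\Big(\frac1\rho\sum_{u\in S}q_{ul}+\sum_{v\in\partial S}q_{vl}\Big).$$

A positive term has $c(S)\le2\lambda\rho$, $|\partial S|\le4\mu$, and $c_v\le2^\tau$ on $\partial S$. By (4), the row sum is at most $C$.

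For fixed $\rho,\mu,\lambda,\tau$, each cell lies in $S\cup\partial S$ for $O(1)$ positive terms. These terms contribute at most

$$CH^2(1/\rho+2^\tau)/\lambda\le CH^2/\mu$$

to a column sum. There are $O(H\mu)$ thresholds for each triple $(\rho,\mu,\lambda)$, so the total contribution is $O(H^6)$.

Over all scales, every row and column sum of $\mathbf M$ is $O(LH^6)$. Schur's test gives $\|\mathbf M\|_{p\to p}=O(LH^6)$ for every $p$. Integrating over time and using $H=O(L)$ proves the lemma. ∎

### B. Proof of Lemma 4.2

By Kantorovich duality for PDs (Divol & Lacombe, 2021), $W_1(X,Y)$ is the supremum of $\sum_{x\in X}\phi(x)-\sum_{y\in Y}\phi(y)$ over 1-Lipschitz functions $\phi$ on the upper half-plane that vanish on $\Delta$. Extend such a $\phi$ by zero to $t<0$, and put

$$\phi_r=\sum_v\alpha_{r,v}B_v(\cdot/r),\qquad \alpha_{r,v}=\phi(rv)\,1_{\{v_2\ge2\}}.$$

Then $|\alpha_{r,v}-\phi(rv)|\le r$, and so $|\phi-\phi_r|\le3r$.

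By (2), the coefficient of $B_v(\cdot/r)$ in $\phi_{2r}$ is a convex combination of the $\alpha_{2r,w}$ with $|v-2w|\le2$. Hence the coefficients of $\phi_r-\phi_{2r}$ are at most $5r$ in absolute value, and they vanish for $v_2<2$. The coefficients of $\phi_1$ that matter on the unit square are at most 2 in absolute value. Finally, for $v_2\ge 2$,

$$r\Big|\sum_{x\in X}B_v(x/r)-\sum_{y\in Y}B_v(y/r)\Big|\le\sum_k|U_{r,v,k}(X)-U_{r,v,k}(Y)|.$$

Telescope from $r=1$ to $r=2^{-L}$. The remainder is at most $3\cdot2^{-L}$ at each of at most $2n$ points, which gives the claim. ∎

### C. Proof of Lemma 4.3

Dividing $f$ and $a$ by $1+A$ preserves (6), so we may assume $A\le1$. Let $d$ be the vector of absolute values of $(\widetilde V(X)-\widetilde V(Y))/r$. Then $\|d\|_{(K)}=\varepsilon$.

Put $\bar c_u=\max\{c_u(X),c_u(Y)\}$, and call $u\in\Omega$ *occupied* if $\bar c_u>1/N$. There are $\lesssim N$ occupied cells, and $\sigma_u=0$ at all other cells of $\Omega$.

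Let $T$ range over the windows of size $R$ that contain an occupied cell. Let $o_T$ be the number of occupied cells in $T$, let $n_T$ be the sum of $\bar c_u$ over them, and put

$$b_T=\frac2N+\sum_{u\in T\cap\Omega}a_u\,(c_u(Y)-1/N).$$

Then

$$o_T\le4K,\quad n_T\le N,\quad b_T\le2,\quad \sum_T(o_T+n_T)\lesssim N,\quad \sum_Tb_T\lesssim1. \tag{10}$$

Since $\sigma(f)=\sum_T\sigma(\chi_Tf)$, we estimate one window $T$ at a time.

**Step 1: reading masses from the coordinates.** Fix $T$ and a level $0\le i\le\log_2R$. Put $\rho=2^{-i}R$ and

$$J=[\,i+\log_2b_T,\ i+1+\log_2b_T\,].$$

Every $z\in J$ satisfies $2/N\le2^z\le4R$. For an admissible set $S$ in a window $Q\subset T$ of size $\rho$, define the interval

$$I_S=\{z\in J:\psi_{S,z}(X)>0\text{ and }\psi_{S,z}(Y)>0\}.$$

Write $|I_S|$ for its length, and put $\sigma_S=m_S(X)-m_S(Y)$ and $\bar c(S)=\sum_{u\in S}\bar c_u$.

If $I_S\ne\emptyset$, then $S$ consists of occupied cells. It is determined by $Q$ and a cell $u$ minimizing $\ell(Y)$ on $S$, since it is the component of $u$ in $\{v\in Q:\ell_v(Y)\ge\ell_u(Y)\}$. So there are at most $4o_T$ such sets. For each $z$, a cell lies in at most four sets $S$ with $z\in I_S$. Therefore

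$$\sum_S|I_S|\,|S|\le4o_T,\qquad \sum_S|I_S|\,\bar c(S)\le4n_T. \tag{11}$$

Call $S$ *long* if $|I_S|\ge1/(100K)$. For long $S$, let $\mu_S$ and $\lambda_S$ be the least integer powers of 2 with

$$\mu_S\ge|S|+\frac{\bar c(S)}R+\frac8{|I_S|},\qquad \lambda_S\ge\frac{\bar c(S)}\rho+\mu_S\Big(2^{i+1}b_T+\frac1\rho\Big). \tag{12}$$

By (10), $\mu_S\le2^{11}K$ and $\lambda_S\le2^{15}N$. Condition (4) holds for all $\tau\in J$. By (11),

$$\sum_{S\text{ long}}\mu_S|I_S|\le C(o_T+n_T/R)\le CK. \tag{13}$$

Consider the thresholds $\tau\in\mu_S^{-1}\mathbb Z\cap I_S$ at distance at least $1/\mu_S$ from both ends of $I_S$. Their number is between $\mu_S|I_S|/2$ and $\mu_S|I_S|$. At each of them, the first two entries of the minimum in (5) are at least 1, for both $X$ and $Y$. So the coordinate indexed by the first cell of $S$ equals $\frac r{\mu_S}\Lambda(\mu_Sm_S/\lambda_S-k)$ for both PDs.

For any reals $y,y'$, some integer $k$ satisfies

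$$|\Lambda(y-k)-\Lambda(y'-k)|\ge\tfrac1{12}\min\{1,|y-y'|\}.$$

If $|y-y'|\ge2$, take $k$ nearest to $y$. Otherwise use the identity $y'-y=\sum_k(k-y)(\Lambda(y'-k)-\Lambda(y-k))$. It has at most four nonzero terms, each with $|k-y|\le3$.

Select one such coordinate for each of these thresholds, and let $D_S$ be the sum of the corresponding entries of $d$. Then

$$D_S\ge\frac{|I_S|}{24}\min\Big\{1,\ \frac{\mu_S|\sigma_S|}{\lambda_S}\Big\}. \tag{14}$$

Different pairs $(S,\tau)$ select different coordinates, because the components in one window at one threshold are disjoint. Thus (3) and (13) give $\sum_SD_S\le C\varepsilon$.

**Step 2: choosing a threshold.** Remove the following values $z$ from $J$.

1. Those in the closed interval between $\ell_u(X)$ and $\ell_u(Y)$, for some $u\in T\cap\Omega$. By (3), they have measure at most $4\varepsilon$.
2. Those in $I_S$ for some $S$ that is not long. They have measure at most $16K/(100K)$.
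3. Those in $I_S$ for some long $S$ with $\mu_S|\sigma_S|>\lambda_S$. By (14), they have measure at most $24\sum_SD_S\le C\varepsilon$.

If $\varepsilon_0$ is small, a set of measure at least $1/2$ remains. Averaging over it and using (14), we find a remaining value $z_i$ with

$$\sum_{S:\,z_i\in I_S}|\sigma_S|\le48\sum_{S\text{ long}}\frac{\lambda_S}{\mu_S}D_S. \tag{15}$$

Call a cell of $T$ *heavy* at level $i$ if $\ell_u(Y)>z_i$, and *light* otherwise. Cells outside $\Omega$ are heavy. A *heavy component* of a window $Q\subset T$ of size $\rho$ is a connected component of its heavy cells.

The first removal has two consequences. Every heavy component contained in $\Omega$ is an admissible set $S$ with $z_i\in I_S$. Also, every light cell has $\bar c_u\le2^{z_i}$, and hence

$$|\sigma_u|\le2^{i+1}b_T\,|\ell_u(X)-\ell_u(Y)|. \tag{16}$$

The choice of the intervals $J$ ensures that $z_0\le z_1\le\cdots$.

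**Step 3: decomposing the test function.** For a window $Q\subset T$ at level $i$, define $f_Q$ on $Q$ as follows. On light cells, $f_Q=f$. On each heavy component, $f_Q$ is the value of $f$ at one chosen cell of the component. We choose this cell outside $\Omega$ whenever possible, in which case the value is 0.

A heavy cell in $\Omega$ has $c_u(Y)-1/N\ge c_u(Y)/2\ge2^{i-1}b_T$. So the sum of $a_u$ over the heavy cells of $T$ is at most $2^{1-i}$. Summing (6) along a simple path in a heavy component gives

$$|f_Q-f|\le4\rho^2/K+4\cdot2^{-i}\le8\cdot2^{-i}\quad\text{on }Q. \tag{17}$$

Let $\pi_{Q'Q}$ be the value of $\chi_{Q'}$ at the center of $Q$. Linear B-splines refine as $\chi_{Q'}=\sum_Q\pi_{Q'Q}\chi_Q$, where $Q$ runs over the windows of any one size not exceeding that of $Q'$. Only windows $Q\subset Q'$ have nonzero coefficients. Set $\Phi_{-1}=0$ and

$$\Phi_i=\sum_{Q\text{ at level }i}\pi_{TQ}\,\chi_Qf_Q .$$

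At the last level the windows are single cells, so the last $\Phi_i$ equals $\chi_Tf$.

We have $\Phi_i-\Phi_{i-1}=\sum_Q\chi_Q\theta_Q$, where $\theta_T=f_T$ and, for $i\ge1$,

$$\theta_Q=\sum_{Q'\text{ at level }i-1}\pi_{TQ'}\,\pi_{Q'Q}\,(f_Q-f_{Q'}).$$

Here we used $\sum_{Q'}\pi_{TQ'}\pi_{Q'Q}=\pi_{TQ}\le1$. By (17), $|\theta_Q|\le24\cdot2^{-i}$.

Since $z_i\ge z_{i-1}$, each heavy component of $Q$ lies in a heavy component of each $Q'\supset Q$ at level $i-1$. Thus $\theta_Q$ is constant on each heavy component of $Q$, and it vanishes on those not contained in $\Omega$. Using (15) and (16), we obtain

$$|\sigma(\Phi_i-\Phi_{i-1})|\le C\Big(b_T\sum_{u\in T\cap\Omega}|\ell_u(X)-\ell_u(Y)|+\sum_{S\text{ long}}\frac{2^{-i}\lambda_S}{\mu_S}D_S\Big). \tag{18}$$

**Step 4: summing.** The bracket in (18) is a weighted sum of distinct entries of $d$. From (12),

$$2^{-i}\lambda_S\le2\bar c(S)/R+2\mu_S(2b_T+1/R).$$

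As $\mu_S\ge\bar c(S)/R$, every weight is at most $C$. By (11) and (13), the weights add up to at most

$$4Kb_T+\sum_{S\text{ long}}2^{-i}\lambda_S|I_S|\le C\big(Kb_T+(o_T+n_T)/R\big).$$

Now fix $i$ and sum over $T$. Each coordinate is used by at most four windows $T$, so the weights remain bounded. By (10) and $N/R=K$, their total is $\lesssim K$. By (3), the sum is $\lesssim\varepsilon$. Summing over the $O(H)$ levels gives $|\sigma(f)|\lesssim\varepsilon$. ∎

### D. Proof of Lemma 4.4

Let $(x_l,y_l)$ be an optimal matching for $W_1$. Consider all re-pairings in which each $x_l$ is paired with some $y_k$ or with its projection to $\Delta$, and likewise for each $y_k$. Give a pair the cost

$$\omega=\begin{cases}1&\text{if it is longer than }\hat r,\\ 0&\text{if it is an original pair }(x_l,y_l)\text{ of length at most }\hat r,\\ 1/K&\text{otherwise.}\end{cases}$$

A re-pairing of cost less than 1 has no pair longer than $\hat r$, and it has fewer than $K$ new pairs. So it suffices to show that the minimum cost is less than 1.

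By integrality and duality for bipartite matching, the minimum cost equals $\sum_l(\xi_l-\zeta_l)$ for some reals satisfying

$$\xi_l-\zeta_k\le\omega(x_l,y_k),\qquad \xi_l\le\omega(x_l,\Delta),\qquad -\zeta_k\le\omega(\Delta,y_k).$$

For $u\in\Omega$, put

$$f(u)=\max\big(\{-1\}\cup\{\xi_l:P_u(x_l)>0\}\big),\qquad f^*(u)=\min\big(\{1\}\cup\{\zeta_k:P_u(y_k)>0\}\big).$$

Set $f=f^*=0$ outside $\Omega$. Both functions take values in $[-1,1]$.

Let $u$ and $v$ be equal or adjacent. If $P_u(x_l)>0$ and $P_v(y_k)>0$, then $|x_l-y_k|\le\hat r$. Also, if $u_2\le H+1$, every point where $P_u>0$ is within $\hat r$ of $\Delta$. The dual constraints therefore give $f(u)\le f^*(v)+1/K$. Hence (6) holds with $a=(f^*-f)_+$.

Since $\sum_uP_u=1$,

$$\sum_l(\xi_l-\zeta_l)=\sigma(f)+\sum_{u,l}\Theta_{ul},\qquad \Theta_{ul}=P_u(x_l)\,[\xi_l-f(u)]+P_u(y_l)\,[f(u)-\zeta_l].$$

If $a_u>0$, then $u\in\Omega$ and $\Theta_{ul}\le-a_uP_u(y_l)$.

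If $a_u=0$, each bracket that has positive weight is at most $1/K$. When both weights are positive, the brackets sum to $\xi_l-\zeta_l\le0$. Hence $\Theta_{ul}\le|P_u(x_l)-P_u(y_l)|/K$ in this case.

By (8), the minimum cost is at most

$$\sigma(f)-A+\frac{64\,W_1(X,Y)}{Kr}.$$

Take $\Gamma=CL^C$ large enough. Then Lemma 4.3 applies and gives $\sigma(f)\le(1+A)/4$, and the last term is at most $1/4$. The minimum cost is thus at most $1/2$. ∎

### E. Proof of Theorem 4.1

The length was bounded in Section 3.2, and the first inequality follows from Lemma 4.1.

Let $X,Y$ have at most $n$ points, so that $\Pi$ fixes them. Put $\nu=\|\widetilde V(X)-\widetilde V(Y)\|_p=5A_0\|V(X)-V(Y)\|_p$.

The vector $U(X)-U(Y)$ has at most $32n(L+1)$ nonzero entries. Combining Lemma 4.2 with Hölder's inequality, and separately with (3), gives

$$W_p\le W_1\lesssim n^{1-1/p}\nu+N2^{-L},\qquad W_1\lesssim RE+N2^{-L}. \tag{19}$$

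Let $r_0=\max\{2^{-L},\ \Gamma(E+W_1/K)\}$. By (19), $r_0\lesssim E+R2^{-L}$.

There is a matching with maximum length $\lesssim r_0$ and total length $\lesssim Kr_0$. If $r_0\le1$, apply Lemma 4.4 at the least scale $r\ge r_0$. If $r_0>1$, an optimal matching for $W_1$ already has these properties.

Using $\|z\|_p\le\|z\|_1^{1/p}\|z\|_\infty^{1-1/p}$ and $E\le K^{1-1/p}\nu$, we get

$$W_p\lesssim K^{1/p}r_0\lesssim K\nu+N2^{-L}. \tag{20}$$

Since $N<32n$, we have $K\le Cn^{2/3}$. The additive terms in (19) and (20) are at most $CL^CN2^{-L}$. This is at most $\delta$ when $C_0$ is a sufficiently large absolute constant. Taking the better of (19) and (20) proves the theorem. ∎

### F. Proof of Lemma 5.1

Measure lengths and values of $F$ in units of $\eta$. Let $q=\lfloor m/(3\ln m)\rfloor\ge2$, and consider the group

$$\mathbb G=(q^{-1}\mathbb Z)^m\Big/\Big\{k\in\mathbb Z^m:\sum_ik_i=0\Big\}.$$

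All unit vectors $e_i$ have the same class $\mathbf e$. The fractional parts $\{z_i\}$ and the sums $\Sigma(z)=\sum_iz_i$ and $\kappa(z)=\sum_i\lfloor z_i\rfloor$ are well defined on $\mathbb G$.

For $0\le\Sigma(z)\le3m$, let $X(z)$ consist of

- the points $\gamma_i(\{z_i\}+k)$ for $1\le i\le m$ and $0\le k<h$;
- $3m-\kappa(z)$ copies of $\mathsf a$;
- $m+\kappa(z)$ copies of $\mathsf b$.

Within this range, $X(z+\mathbf e)$ is $X(z)$ with one point moved from $\mathsf a$ to $\mathsf b$. Moreover,

$$W_\infty(X(z),X(z+y))\le1/q\quad\text{for }y\in\{0,1/q\}^m. \tag{21}$$

To see this, advance the $i$th chain by $y_i$. If its fractional part wraps around, its last point arrives at $\mathsf b$, and one copy of $\mathsf a$ becomes its first point.

Let $\mathbb G_j=\{z:0\le\Sigma(z)<jm\}$ for $j=1,2$. These sets are finite, and $|\mathbb G_2|=2|\mathbb G_1|$. Let $f(z)$ be one coordinate of $F(X(z))$, or its negative. For $\tau\in\mathbb R$, put

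$$\mathcal E_0=\{z\in\mathbb G_1:f(z)+\tfrac1q<\tau<f(z+\mathbf e)-\tfrac1q\},$$

$$\mathcal E^+=\{z\in\mathbb G_2:f(z)<\tau<f(z+\mathbf e)\}.$$

Define $\mathcal E_i=\mathcal E_{i-1}\cup(\mathcal E_{i-1}+e_i/q)$ for $1\le i\le m$. By (7) and (21), every $\mathcal E_i$ is contained in $\mathcal E^+$.

The set $\mathcal E^+$ never contains both $z$ and $z+\mathbf e$. So each maximal progression with step $e_i/q$ in $\mathcal E_i$ has at most $q$ elements. Its last element does not belong to $\mathcal E_{i-1}$. Hence $|\mathcal E_{i-1}|\le(1-1/q)|\mathcal E_i|$, and

$$|\mathcal E_0|\le(1-1/q)^m|\mathcal E^+|\le m^{-3}|\mathcal E^+|.$$

Integrate over $\tau$, and sum over both signs and all coordinates. With $d(z)=F(X(z+\mathbf e))-F(X(z))$, this gives

$$\sum_{z\in\mathbb G_1}\sum_j\big(|d_j(z)|-2/q\big)_+\le m^{-3}\sum_{z\in\mathbb G_2}\|d(z)\|_1\le2m^{-2}|\mathbb G_1|.$$

The last step uses $\|d(z)\|_1\le|\mathsf a-\mathsf b|\le m$, which follows from (7). Some $z\in\mathbb G_1$ therefore has $\|d(z)\|_\infty\le2/q+2m^{-2}\le C\ln m/m$. ∎

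### G. Proof of Theorem 5.1

We use two figures. Each consists of two connected *banks* $\mathcal A\ni\mathsf a$ and $\mathcal B\ni\mathsf b$, joined by $m$ open vertical *rungs* that are at distance at least 1 from one another.

The path $\gamma_i$ travels at unit speed inside $\mathcal A$ to the $i$th rung, climbs it, travels inside $\mathcal B$ to $\mathsf b$, and then waits. In the PDs of Lemma 5.1, distinct points on rungs are therefore at distance at least 1.

Both figures will have diameter at most $\sqrt n$. We place them in $[0,\frac14]\times[\frac12,\frac34]$ with unit length $\eta=1/(4\sqrt n)$, and measure everything in this unit. A pair joining the figure to $\Delta$ has length at least $2\sqrt n$, so we may disregard matchings that use the diagonal.

For the pair $X,Y$ given by Lemma 5.1, interpolation between the 1-norm and the $\infty$-norm yields

$$\|F(X)-F(Y)\|_p\le|\mathsf a-\mathsf b|^{1/p}\,(C\ln m/m)^{1-1/p}. \tag{22}$$

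**Interlocking combs.** With $j$ ranging over $0,\dots,k-1$, let

$$\mathcal A=(\{0\}\times[0,6k])\cup\bigcup_j\big([0,k+2]\times\{6j\}\big),$$

$$\mathcal B=(\{k+5\}\times[0,6k])\cup\bigcup_j\big([3,k+5]\times\{6j+3\}\big).$$

The rungs are $\{i\}\times(6j,6j+3)$ for integers $3\le i\le k+2$. Take $\mathsf a=(3,0)$ and $\mathsf b=(3,3)$. Then $m=k^2$ and $h\le Ck$, so we may take $k$ to be a small constant multiple of $n^{1/3}$.

Group with $\mathcal A$ the rung points that are less than $3/2$ above the foot of their rung. Group the other rung points with $\mathcal B$. The two groups are at distance at least 1, and $X$ and $Y$ have different numbers of points in them. Hence $W_p(X,Y)\ge1$. With (22), this gives the claimed inequality with $2/3$ in place of $\beta$.

**A square of parallel rungs.** This figure is needed only for $p<3$. Put $w=m^{1/p}$ and

$$\mathcal A=([-m,m]\times\{0\})\cup(\{-m\}\times[0,m-w]),\qquad \mathcal B=[-m,m]\times\{m\}.$$

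The rungs are $\{i\}\times(0,m)$ for $1\le i\le m$. Take $\mathsf a=(-m,m-w)$ and $\mathsf b=(-m,m)$. We may take $h=6m$, with $m$ a small constant multiple of $\sqrt n$.

Let $\phi=m/4$ on $\mathcal A$ and $\phi=3m/4$ on $\mathcal B$. On the rungs, let $\phi$ be the height, clipped to $[m/4,3m/4]$. We claim that any points $x,y$ of the two PDs with $|x-y|<w/4$ satisfy

$$|\phi(x)-\phi(y)|\le|x-y|^p .$$

If both lie on rungs, then $|\phi(x)-\phi(y)|\le|x-y|$, and $|x-y|$ is either 0 or at least 1. If one lies on a bank, then the other lies on the same bank, or on a rung within $m/4$ of that bank. In this case $\phi(x)=\phi(y)$.

A matching whose lengths are all below $w/4$ therefore satisfies

$$\sum_l|x_l-y_l|^p\ge\phi(\mathsf b)-\phi(\mathsf a)=m/2 .$$

So $W_p(X,Y)\ge\min\{w/4,(m/2)^{1/p}\}=w/4$. By (22),

$$W_p(X,Y)\ge\frac14\Big(\frac{m^{1+1/p}}{C\ln m}\Big)^{1-1/p}\|F(X)-F(Y)\|_p .$$

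This is the claimed inequality with $\frac12+\frac1{2p}$ in place of $\beta$.

In both figures, $W_p(X,Y)\ge\eta/4=1/(16\sqrt n)$ in the original units. ∎
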